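# A LEAST-SQUARES PROOF OF THE EXISTENCE OF A FEASIBLE CONTROL UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## Abstract

A control has to satisfy a cone constraint which depends on an unknown parameter. Brdys proved that if every parameter value admits a feasible control, then one control is feasible for all values. His assumptions are compactness, semicontinuity, concave-convexlike structure, and affine dependence of the worst-case value on the dual functional. We give a short, self-contained proof of this theorem, in which no minimax or fixed point theorem is quoted. The proof rests on one inequality for the control with the least sum of squared violations. It covers both existence theorems of Brdys at once.

## 1. Introduction

A control often has to be chosen before the parameters of the process are known. One therefore asks when constraints that can be met for each parameter value separately can be met for all values by the same control. The main result of Brdys [3, Theorem 1] gives sufficient conditions. Its proof is a chain of interchanges of infima and suprema, with two appeals to the Kneser–Fan minimax theorem [7].

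Here the theorem is proved directly. We take a control which violates the constraints least, use its violations as weights, and observe that a control satisfying the weighted constraint would let us do better. This device is classical. Its sources, and a comparison with the earlier proof, are given in Remarks 2 and 3.

## 2. Formulation of the problem and idea of the proof

Let $G$ be the set of controls and $\Gamma$ the set of parameter values, both nonempty. Let $S$ be a nonempty closed convex cone in a real normed space $Z$, and let $P:G\times\Gamma\to Z$. In the notation of [3], $P$ is $\tilde P$ and $\Gamma=\mathcal A\times\mathcal B$.

**Definition 1**

A control $c\in G$ is *$\Gamma$-feasible* if $P(c,\gamma)\in S$ for every $\gamma\in\Gamma$.

Such a control is called $(\mathcal A,\mathcal B)$-feasible in [3].

**Definition 2**

Let $Y$ be a set. A mapping $f:G\times Y\to Z$ is *concavelike on $G$* if for all $c_1,c_2\in G$ and $t\in[0,1]$ there is $c\in G$ with

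$$f(c,y)-(1-t)f(c_1,y)-tf(c_2,y)\in S\qquad\text{for all }y\in Y.\tag{1}$$

It is *convexlike on $Y$* if for all $y_1,y_2\in Y$ and $t\in[0,1]$ there is $y\in Y$ with

$$(1-t)f(c,y_1)+tf(c,y_2)-f(c,y)\in S\qquad\text{for all }c\in G.\tag{2}$$

For real functions the cone is $[0,\infty)$. In that case (2) says that the functions on $G$ which majorize some $f(\cdot,y)$ form a convex set. Hence every finite convex combination of the functions $f(\cdot,y)$ majorizes one of them.

Put

$$\tilde S=\{z\in Z^*:\ \|z\|\le 1,\ z\ge 0\text{ on }S\},\qquad m(c,z)=\inf_{\gamma\in\Gamma}z(P(c,\gamma)).$$

The set $\tilde S$ is convex, and $m(c,z)$ is the worst-case value of the scalar constraint given by $z$.

We use two textbook facts, both also used in [3]. The first is the Weierstrass theorem: a lower semicontinuous real function on a nonempty compact space attains its minimum. The second is the Hahn–Banach description of a closed convex cone:

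$$p\in S\iff z(p)\ge0\ \text{ for all }z\in\tilde S.\tag{3}$$

By (3), we have to find $c$ with $m(c,z)\ge0$ for all $z\in\tilde S$. We first make the control independent of $\gamma$, and then of $z$. One lemma serves for both steps.

## 3. The existence theorems

In $\mathbb R^n$ inequalities are coordinatewise and $|\cdot|$ is the Euclidean norm. For $v\in\mathbb R^n$ let $v_-$ have the coordinates $\min(v_i,0)$. It is the shortest vector that is $\le v$.

**Lemma 1**

Let $G$ be a nonempty compact space and $Y$ a set. Let $f:G\times Y\to\mathbb R$ be concavelike on $G$ and convexlike on $Y$. If each function $f(\cdot,y)$ is upper semicontinuous and is nonnegative at some point, then all these functions are nonnegative at a common point.

**Proof**

The sets $\{c:f(c,y)\ge0\}$ are closed, so by compactness it suffices to treat finitely many $y_1,\dots,y_n$. Put $F(c)=(f(c,y_1),\dots,f(c,y_n))$. The function

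$$c\mapsto|F(c)_-|^2=\sum_i\max\{0,-f(c,y_i)\}^2$$

is lower semicontinuous, so it has a minimizer $a$. Put $u=F(a)_-$. If $u=0$, then $a$ is the required point. Suppose that $u\ne0$.

The numbers $\lambda_i=u_i/\sum_j u_j$ are nonnegative and sum to $1$. Thus $\sum_i\lambda_if(\cdot,y_i)$ majorizes some $f(\cdot,y)$, and so it is nonnegative at some $b\in G$. Since $\sum_ju_j<0$, this means that $\langle u,F(b)\rangle\le0$.

For $0<t<1$, (1) gives $c\in G$ with

$$F(c)\ge(1-t)F(a)+tF(b)\ge(1-t)u+tF(b).$$

Therefore

$$|u|^2\le|F(c)_-|^2\le|(1-t)u+tF(b)|^2\le(1-t)^2|u|^2+t^2|F(b)|^2.\tag{4}$$

Hence $(2-t)|u|^2\le t|F(b)|^2$, which is false for small $t$. ∎

**Theorem 1**

Let $G,\Gamma,Z,S,P$ be as in Section 2, with $G$ a compact topological space. Assume that

1) $P$ is concavelike on $G$ and convexlike on $\Gamma$;

2) $c\mapsto z(P(c,\gamma))$ is upper semicontinuous for all $z\in\tilde S$ and $\gamma\in\Gamma$;

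3) $m(c,(1-t)z_1+tz_2)=(1-t)m(c,z_1)+t\,m(c,z_2)$ for all $c\in G$, $z_1,z_2\in\tilde S$ and $t\in[0,1]$;

4) for each $\gamma\in\Gamma$ there is $c\in G$ with $P(c,\gamma)\in S$;

5) $m$ is finite on $G\times\tilde S$.

Then a $\Gamma$-feasible control exists.

**Proof**

Fix $z\in\tilde S$. Since $z$ is linear and nonnegative on $S$, assumptions 1), 2) and 4) show that $f(c,\gamma)=z(P(c,\gamma))$ satisfies the hypotheses of Lemma 1. Hence $m(\cdot,z)$ is nonnegative at some point.

The function $m$ on $G\times\tilde S$ also satisfies the other hypotheses of Lemma 1. It is real-valued by 5) and convexlike on $\tilde S$ by 3). It is upper semicontinuous in $c$, as an infimum of upper semicontinuous functions. It is concavelike on $G$, because the control $c$ given by (1) for $P$ satisfies

$$z(P(c,\gamma))\ge(1-t)m(c_1,z)+t\,m(c_2,z)\qquad\text{for all }\gamma\in\Gamma,\ z\in\tilde S.$$

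Thus some $\bar c$ has $m(\bar c,z)\ge0$ for all $z\in\tilde S$. By (3), $\bar c$ is $\Gamma$-feasible. ∎

**Remark 1**

Theorem 1 contains [3, Theorem 1] in full. There, in place of 5), $\Gamma$ is compact and each $\gamma\mapsto z(P(c,\gamma))$ is lower semicontinuous, which gives 5) by the Weierstrass theorem. The Hausdorff property and the completeness of $Z$, also assumed there, are not needed.

Assumption 1) is printed in [3] with both properties referred to $G$. We have used the form that appears in the proof there and in [3, Theorem 2]. The following example confirms that the printed form is a misprint.

**Example 1**

Take $G=[0,1]$, $\Gamma=\{0,1\}$, $Z=\mathbb R$, $S=[0,\infty)$ and $P(c,\gamma)=-|c-\gamma|$. This mapping is affine in $c$, hence both convexlike and concavelike on $G$. All the other assumptions of [3, Theorem 1] hold. A $\Gamma$-feasible control would have to equal both $0$ and $1$.

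**Remark 2**

The order of the two steps, first $\gamma$ and then $z$, is taken from [3]. The statement of Lemma 1 is a form of Fan's theorem [7].

Squared positive parts were used in game theory by Brown and von Neumann [4], and for the minimax theorem by Nikaidô [8]; Calder [5] gives a recent exposition. For linear inequalities, least squares are used to prove theorems of the alternative in [6]. Inequality (4) is the nearest-point estimate familiar from Blackwell's approachability theorem [1]. None of these ideas is claimed as new. Our contribution is to arrange them into the short complete proof above.

**Remark 3**

For $Z=\mathbb R$ and $S=[0,\infty)$, assumption 3) of [3, Theorem 1] holds automatically. Taking for $P$ the payoff of a matrix game in mixed strategies, minus its upper value, one recovers von Neumann's minimax theorem. Every proof must therefore contain or quote an argument of that strength, and proofs should be compared with this argument included.

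The shortest earlier route known to us is the proof in [3] combined with the proof of Fan's theorem by Borwein and Zhuang [2]. That route constructs an auxiliary convex set, applies a separation theorem to it, and establishes the signs and normalization of the multipliers. It then rearranges a threefold inf–sup expression and shows that the last supremum is attained.

Here the multipliers are the violations themselves, so their existence and sign need no argument. Inequality (4) replaces the auxiliary set and its separation. The lemma delivers a control directly, so no minimax values have to be compared or attained.

The least-squares proof in [5] is written for continuous functions on finite-dimensional convex bodies. It integrates over both sets, differentiates the integral and uses skew-symmetry. None of this is required in Lemma 1.

Since Theorem 1 needs neither a topology on $\Gamma$ nor the Hausdorff property, it also yields [3, Theorem 2], which is stated in [3] with its proof deferred to a dissertation.

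**Theorem 2**

Let $G,\Gamma$ be nonempty sets and $S$ a nonempty closed convex cone in a real Banach space $Z$. Let

$$P(c,\gamma)=\phi(P_1(c),P_2(\gamma)),$$

where $P_1:G\to Z$ and $P_2:\Gamma\to Z$ have weakly compact ranges, and $\phi:Z\times Z\to Z$ is weak-to-weak continuous in each variable separately. If assumptions 1), 3) and 4) of Theorem 1 hold, then a $\Gamma$-feasible control exists.

**Proof**

Take as open subsets of $G$ the preimages under $P_1$ of weakly open sets. Then $G$ is compact, because $P_1(G)$ is weakly compact. Each function $c\mapsto z(P(c,\gamma))$ is continuous, which gives 2). For fixed $c$ and $z$, the weakly continuous function $z(\phi(P_1(c),\cdot))$ is bounded on the weakly compact set $P_2(\Gamma)$, which gives 5). Theorem 1 now applies. ∎

## REFERENCES

[1] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), pp. 1–8.

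[2] J. M. Borwein, D. Zhuang, On Fan's minimax theorem, Math. Programming 34 (1986), pp. 232–234.

[3] M. Brdys, Finding a feasible control for real process under uncertainty, Institute of Automatic Control, Technical University of Warsaw.

[4] G. W. Brown, J. von Neumann, Solutions of games by differential equations, in: Contributions to the Theory of Games, Ann. of Math. Studies 24, Princeton University Press, 1950, pp. 73–79.

[5] J. Calder, An elementary proof of a minimax theorem, arXiv:2511.19416, 2025.

[6] L. Contesse, J.-B. Hiriart-Urruty, J.-P. Penot, Least squares solutions of linear inequality systems: a pedestrian approach, RAIRO Oper. Res. 51 (2017), pp. 567–575.

[7] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), pp. 42–47.

[8] H. Nikaidô, On a method of proof for the minimax theorem, Proc. Amer. Math. Soc. 10 (1959), pp. 205–212.
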